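# NULL SOLUTIONS OF MULTIDIMENSIONAL SCALING IN THE CITY-BLOCK AND DOMINANCE METRICS

Claude

*Autonomous unpublished manuscript*

We study the minimum $S_p(n)$ of $E(\|X-Y\|_p-1)^2$ over i.i.d. random $n$-vectors $X$ and $Y$, for $p=1$ and $p=\infty$. A minimizing law is the map that least squares multidimensional scaling draws of a continuum of equally dissimilar objects. For $p=2$ and $n\ge3$ it is known to be uniform on a sphere, and $S_2(n)\sim1/(4n)$. We prove that (1) for $n=2$ the city-block minimizer is unique up to translation and is uniform on four circular arcs of one radian each, with $S_1(2)=S_\infty(2)=4(\sec1-\tan1)-1$; (2) as $n\to\infty$, $S_\infty(n)=2^{-n}\{2/3+1/(3n)+o(1/n)\}$, and minimizers are asymptotically uniform on the edges of a cube; and (3) as $n\to\infty$, $S_1(n)\sim1/(n\log n)$, and the coordinates of minimizers have, in an averaged sense, truncated tails proportional to $1/t$.

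We also show that optimal planar city-block maps of i.i.d. dissimilarities with mean 1 and finite fourth moment converge to the four arcs, and that no norm improves on the dominance metric by more than a factor $O(n^2)$.

*Key words and phrases.* Multidimensional scaling, stress, Minkowski metric, positive-definite kernels, equilateral sets.

## 1. Introduction.

**1.1. *Overview.*** Multidimensional scaling (MDS) produces a definite shape even from data that contain no information. Buja, Logan, Reeds and Shepp (1994) identified that shape for Euclidean maps by minimizing the *null stress*

$$\sigma(\mu)=E(\|X-Y\|-1)^2, \tag{1.1}$$

where $X$ and $Y$ are independent with law $\mu$ on $\mathbb R^n$. Their paper also studies kernels built from $l_p$ norms, but it poses (1.1) only for $p=2$. We ask what shape appears in the two classical alternatives, the city-block metric ($p=1$) and the dominance metric ($p=\infty$).

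Write $S_p(n)$ for the infimum of (1.1) under the $l_p$ norm. Optimizing over scale shows that $1-S_p(n)$ is the best constant in

$$(E\|X-Y\|_p)^2\le(1-S_p(n))\,E\|X-Y\|_p^2. \tag{1.2}$$

In Section 2 we solve the planar problem exactly. The Euclidean solution fills a disc, whereas the city-block solution lies on a curve, a diamond whose sides are circular arcs bent inward. Its stress is

$$S_1(2)=S_\infty(2)=4(\sec1-\tan1)-1=0.1736\ldots. \tag{1.3}$$

In Section 3 we treat the dominance metric as $n\to\infty$. The natural candidate is the uniform law on the vertices of the unit cube, which are $2^n$ equidistant points. It is not optimal. Minimizers spread along the edges, and

$$S_\infty(n)=2^{-n}\Big(\frac23+\frac1{3n}+o\Big(\frac1n\Big)\Big). \tag{1.4}$$

The Euclidean argument rests on negative-definiteness of the norm, which fails for $l_\infty$ when $n\ge3$. We replace it by an inequality on the cube, proved in Section 5.

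In Section 4 we treat the city-block metric as $n\to\infty$. With natural logarithms,

$$S_1(n)\sim\frac1{n\log n}. \tag{1.5}$$

This is attained asymptotically by a multiple of $(1,\frac12,\dots,\frac1n)$ with its entries randomly signed and permuted.

We do not determine the exact minimizers for $n\ge3$, and we do not treat other values of $p$.

**1.2. *Background and earlier work.*** The Euclidean problem was solved by Buja, Logan, Reeds and Shepp (1994) and independently by Mattner (1993). The case $n=1$ goes back to Plackett (1947), and finite configurations were studied by de Leeuw and Stoop (1984). The solution gives $S_2(2)=1-\pi^2/12=0.1775\ldots$ and $S_2(n)\sim1/(4n)$. Damrich and Kobak (2026) prove a perturbation bound for the planar Euclidean solution.

Minkowski metrics have been part of MDS since Kruskal (1964). Žilinskas and Žilinskas (2006) compared city-block and Euclidean maps numerically, and a tendency toward diamond shapes is familiar from such computations. We know of no earlier solution of (1.1), exact or asymptotic, for a non-Euclidean norm. The explicit anisotropic minimizers of Carrillo and Shu (2022) require a quadratic attraction, which $\|x\|_1^2$ is not.

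Upper bounds for (1.1) have been available from equilateral sets, since the uniform law on $N$ points at mutual distance 1 has stress $1/N$. In any norm $N\le2^n$ [Petty (1971)], so such sets cannot reach (1.4). In the city-block metric, Chalmers and Ziegler (2026) obtain $N\ge cn\sqrt{\log\log n}$ for infinitely many $n$, using cuts of many different sizes in each coordinate. Alon and Pudlák (2003) proved $N=O(n\log n)$. The lower bound in (1.5) extends their theorem to arbitrary laws, and gives $N\le(1+o(1))n\log n$ as a special case.

Three general ideas below are borrowed. Combining convexity on centered laws with a condition on the potential is a standard method; see Mattner (1993) and Lopes (2019). Bounding an energy by a positive-definite minorant is the method of Yudin (1993). Comparing the trace of a kernel with its Hilbert–Schmidt norm underlies the argument of Alon and Pudlák.

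**1.3. *Consequences for MDS.*** The metric for a data set is sometimes chosen by comparing stress values. Shepard (1974) warned that this can favor $p=1$ and $p=\infty$ for reasons unrelated to the data. Our results quantify the effect in the continuous null problem. In the plane, both metrics fit slightly better than the Euclidean metric. As $n\to\infty$, the city-block advantage is a factor asymptotic to $\frac14\log n$, and the dominance advantage is exponential. These statements concern a number of objects that is very large relative to the dimension.

The planar shape also calls for caution. A closed ring of objects with four corners on the axes invites an interpretation, but Corollary 2.3 shows that pure noise produces one.

## 2. The case $n=2$.

The map $(x_1,x_2)\mapsto(x_1+x_2,x_1-x_2)$ is an isometry from the city-block plane onto the dominance plane. It therefore suffices to take $\|\cdot\|=\|\cdot\|_1$. Put $\alpha=\pi/4-1/2$ and $\tau=\tan\alpha=\sec1-\tan1$, and let

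$$A(\theta)=1-\frac{\cos\theta}{\cos\alpha},\qquad B(\theta)=1-\frac{\sin\theta}{\cos\alpha},\qquad \alpha\le\theta\le\alpha+1. \tag{2.1}$$

Let $\mu_*$ be the law of $(\varepsilon_1A(\theta),\varepsilon_2B(\theta))$, where $\theta$ is uniform on $[\alpha,\alpha+1]$, the $\varepsilon_i$ are fair signs, and all three are independent.

**THEOREM 2.1.** *In the city-block plane, the minimizers of (1.1) are exactly the translates of $\mu_*$, and $\sigma(\mu_*)=4\tau-1$.*

**PROOF.** A law of finite stress has finite second moments. If it is centered, then

$$E\|X\|^2\le E\|X-Y\|^2\le(1+\sqrt\sigma)^2.$$

Also $\sigma$ is lower semicontinuous under weak convergence. Hence every centered minimizing sequence has a subsequence converging weakly to a centered minimizer. Let $\mu$ be any centered minimizer. By Lemma 2.2 below, it is supported in $[-1,1]^2$.

We first compute the potential $U(x)=\int(\|x-y\|-1)^2\,d\mu_*(y)$, using

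$$(\|x-y\|-1)^2=\sum_{k=1}^2(x_k-y_k)^2-1+2\prod_{k=1}^2(1-|x_k-y_k|). \tag{2.2}$$

The function $U$ is even in each coordinate. For $x_1\ge0$, the average of $|x_1-\varepsilon_1A|$ over the sign is $A+(x_1-A)_+$. Thus, for $x_1,x_2\ge0$,

$$\begin{aligned}U(x)-U(0)={}&x_1^2-2E[(x_1-A)_+(1-B)]\\&+x_2^2-2E[(x_2-B)_+(1-A)]\\&+2E[(x_1-A)_+(x_2-B)_+].\end{aligned}$$

Now $A'=1-B$ and $B'=-(1-A)$. As $\theta$ runs through its interval of length 1, $A$ increases from 0 to $a=1-\tau$, and $B$ decreases from $a$ to 0. Consequently

$$2E[(x_1-A)_+(1-B)]=2\int_0^a(x_1-z)_+\,dz=x_1^2-(x_1-a)_+^2,$$

and similarly for the second coordinate. We obtain

$$U(x)-U(0)=(x_1-a)_+^2+(x_2-a)_+^2+2E[(x_1-A)_+(x_2-B)_+]. \tag{2.3}$$

This is nonnegative. It vanishes at $x=(A(\theta_0),B(\theta_0))$, because $A(\theta)<x_1$ requires $\theta<\theta_0$, while $B(\theta)<x_2$ requires $\theta>\theta_0$. In particular $\sigma(\mu_*)=U(0)$.

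To evaluate this constant, note that

$$E(1-A)=E(1-B)=1-\tau,\qquad(1-A)^2+(1-B)^2=1+\tau^2,$$

and $2E(1-A)(1-B)=2\int_0^a(1-z)\,dz=1-\tau^2$. Hence

$$U(0)=E\{1-(1-A)-(1-B)\}^2=1-4(1-\tau)+2=4\tau-1.$$

Finally, let $\nu=\mu-\mu_*$. It has zero mass and zero mean, so only the product term in (2.2) survives integration against $\nu\otimes\nu$. For $s,t\in[-1,1]$,

$$1-|s-t|=\frac12\int_{-1}^1\operatorname{sgn}(s-z)\operatorname{sgn}(t-z)\,dz.$$

With $h(z)=\int\operatorname{sgn}(x_1-z_1)\operatorname{sgn}(x_2-z_2)\,d\nu(x)$, it follows that

$$\sigma(\mu)-\sigma(\mu_*)=2\int(U-U(0))\,d\mu+\frac12\int_{[-1,1]^2}h(z)^2\,dz. \tag{2.4}$$

Both terms are nonnegative, so both vanish. By (2.3), $\mu$ is then supported in $[-a,a]^2\subset(-1,1)^2$. On the open square, $4\nu=\partial_1\partial_2h=0$ in the sense of distributions. Therefore $\mu=\mu_*$. □

The positivity in (2.4) depended on confining $\mu$ to a square of side 2.

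**LEMMA 2.2.** *A city-block minimizer with $EX=0$ satisfies $|X_k|\le1$ almost surely, for each $k$.*

**PROOF.** Let $f(t)=(t-1)_+$ and $Z=|f(X_k)-f(Y_k)|$. For $|s|<1$, replacing the coordinate $x_k$ by $x_k+sf(x_k)$ changes $\|X-Y\|$ to $\|X-Y\|+sZ$. Minimality gives $E[\|X-Y\|Z]=EZ$. Since $EX_k=0$,

$$2E[X_kf(X_k)]=E[|X_k-Y_k|Z]\le EZ\le2Ef(X_k).$$

Thus $E(X_k-1)_+^2\le0$. The same argument applies to $-X$. □

**COROLLARY 2.3.** *Let $d_{ij}=d_{ji}$, $1\le i<j$, be i.i.d. with mean 1 and finite fourth moment. For each $N$, choose a configuration in $\mathbb R^2$ with centroid 0 that minimizes $\sum_{i<j\le N}(\|\mathbf x_i-\mathbf x_j\|_1-d_{ij})^2$. Almost surely, its empirical measure converges weakly to $\mu_*$.*

**PROOF.** Let $\xi$ be the $N\times N$ matrix with zero diagonal and off-diagonal entries $d_{ij}-1$. These entries are centered and have finite fourth moment, so the operator norm of $\xi$ is almost surely $O(\sqrt N)$ [Bai and Yin (1988)]. For any configuration with empirical measure $P_N$, the criterion times $2N^{-2}$ equals, up to an additive constant,

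$$\sigma(P_N)-2N^{-2}\sum_{i,j}\xi_{ij}\|\mathbf x_i-\mathbf x_j\|. \tag{2.5}$$

Let $z_1,\dots,z_N$ be the centered values of one coordinate, and let $s$ be their root mean square. Then $s\le1+\sqrt{\sigma(P_N)}$. With $I_t=\{i:z_i\le t\}$,

$$\sum_{i,j}\xi_{ij}|z_i-z_j|=2\int\mathbf 1_{I_t}'\,\xi\,\mathbf 1_{I_t^c}\,dt.$$

By Chebyshev's inequality the integrand is at most $N\|\xi\|_{\rm op}\min(1,s/|t|)$ in absolute value. It vanishes for $|t|>s\sqrt N$. The second term of (2.5) is therefore $O(N^{-1/2}\log N)(1+\sqrt{\sigma(P_N)})$, uniformly over configurations.

Comparison with configurations on the arcs whose empirical measures tend to $\mu_*$ shows that the optimal $P_N$ form a minimizing sequence for $\sigma$. The compactness and uniqueness established in the proof of Theorem 2.1 give the result. □

## 3. The case $p=\infty$.

Here $\|\cdot\|=\|\cdot\|_\infty$ and $n\ge2$. The cube $[0,1]^n$ has $M=n2^{n-1}$ edges. Let $\lambda_n$ be the uniform law on their union.

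**THEOREM 3.1.** *The expansion (1.4) holds as $n\to\infty$. If $\sigma(\mu_n)=S_\infty(n)+o(2^{-n}/n)$, then there are vectors $c_n$ and couplings of $X_n\sim\mu_n$ with $Z_n\sim\lambda_n$ such that*

$$\|X_n-c_n-Z_n\|_\infty\to0\quad\text{in probability}.$$

The upper bound is a direct calculation. Let $s,t$ be independent and uniform on $[0,1]$. Two points on the same edge contribute $E(1-|s-t|)^2=1/2$ to the stress. Points on adjacent edges contribute $E(1-\max(s,t))^2=1/6$. Points on disjoint edges are at distance 1. Each edge has $2(n-1)$ neighbors, so

$$\sigma(\lambda_n)=\frac1M\Big(\frac12+\frac{n-1}3\Big)=\frac23\,2^{-n}+\frac1{6M}. \tag{3.1}$$

For the lower bound we first pass to laws on the unit cube. Since the stress is exponentially small, the error in this step must be a relative one.

**LEMMA 3.2.** *Let $\eta=2^{-n/4}$. Suppose that $2n\eta<1$ and $\sigma(\mu)\le2^{-n}$. There is a law $\tilde\mu$ on $[0,1]^n$ with*

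$$\sigma(\tilde\mu)\le(1-\eta)^{-2}(1-2n\eta)^{-2}\sigma(\mu).$$

*It can be coupled with a translate of $\mu$ so that the two points are within distance $\eta$ with probability at least $1-2n\eta$.*

**PROOF.** Choose quantiles $a_k,b_k$ with

$$P(X_k<a_k)\le\eta\le P(X_k\le a_k),\qquad P(X_k>b_k)\le\eta\le P(X_k\ge b_k).$$

Then $\eta^2(b_k-a_k-1)_+^2\le\sigma(\mu)\le\eta^4$, so $b_k-a_k\le1+\eta$. Translate so that every $a_k=0$. The cube $C=[0,1+\eta]^n$ now has mass at least $1-2n\eta$.

Condition on $C$, and apply $\phi(t)=\min\{1,(t-\eta)_+/(1-\eta)\}$ to each coordinate. This moves points by at most $\eta$ and defines $\tilde\mu$. For $0\le s\le t\le1+\eta$,

$$1-(\phi(t)-\phi(s))\le\frac{(s-\eta)_++(1-t)_+}{1-\eta}\le\frac{(1-(t-s))_+}{1-\eta}.$$

Use this in a coordinate attaining $\|x-y\|$. The images of $x,y\in C$ then satisfy

$$0\le1-\|\tilde x-\tilde y\|\le\frac{(1-\|x-y\|)_+}{1-\eta}.$$

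Squaring and integrating proves the lemma. □

We next construct a positive-definite kernel below $(1-\|x-y\|)^2$. For $x\in[0,1]^n$, let $m(x)\ge r(x)$ be the two largest of the $n$ numbers $\min(x_k,1-x_k)$. Let $k$ be the first index attaining $m(x)$, and put $t(x)=x_k$. Round each coordinate to the nearest integer, with $1/2$ rounded down, to obtain a vertex $v(x)$. Let $e(x)$ be the edge through $v(x)$ in direction $k$. Thus $x$ is at distance $r(x)$ from the point of $e(x)$ with parameter $t(x)$.

For $0<u<1$, let $V_u(x)$ be the set of vertices $v$ with $\|x-v\|<1-u$. Checking each coordinate gives

$$V_u(x)\ \begin{cases}\text{has at least four elements},&u<r(x),\\\text{consists of the endpoints of }e(x),&r(x)\le u<m(x),\\\text{equals }\{v(x)\},&m(x)\le u<1-m(x),\\\text{is empty},&u\ge1-m(x).\end{cases} \tag{3.2}$$

Give $v\in V_u(x)$ the weight $\psi_{u,v}(x)=\min(1,2/|V_u(x)|)$, and give the other vertices weight 0. Then

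$$\sum_v\psi_{u,v}(x)=1\{u<m(x)\}+1\{u<1-m(x)\}. \tag{3.3}$$

Define

$$Q(x,y)=\int_0^12u\sum_v\psi_{u,v}(x)\psi_{u,v}(y)\,du,\qquad\Delta(x,y)=(1-\|x-y\|)^2-Q(x,y).$$

Let $\Gamma(s,t)=\min(s,t)-st$ be the covariance of the Brownian bridge.

**CUBE INEQUALITY.** *For all $x,y\in[0,1]^n$, we have $\Delta(x,y)\ge0$. If $e(x)=e(y)$, then*

$$\Delta(x,y)\ge2\Gamma(t(x),t(y))-2\max(r(x),r(y)). \tag{3.4}$$

*If $0<\delta<r(x)$ and $\|y-v(x)\|<\delta/2$, then*

$$\Delta(x,y)\ge3\delta^2/8. \tag{3.5}$$

We defer the proof to Section 5.

Let $X$ have a law $\mu$ on the cube, and put $f_v(u)=E\psi_{u,v}(X)$. By (3.3) and the symmetry of $u(1-u)$ about $1/2$,

$$\sum_v\int_0^12u(1-u)f_v(u)\,du=\int_0^12u(1-u)\,du=\frac13,$$

whatever $\mu$ may be. Also $EQ(X,Y)=\sum_v\int_0^12uf_v(u)^2\,du$ and $\int_0^12u(1-u)^2\,du=1/6$. Completing the square gives

$$\sigma(\mu)=\frac23\,2^{-n}+D+E\Delta(X,Y), \tag{3.6}$$

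where

$$D=\sum_v\int_0^12u\{f_v(u)-2^{1-n}(1-u)\}^2\,du.$$

This yields the leading term of (1.4). The two remainders locate the mass.

**LEMMA 3.3.** *Let $X\sim\mu_n$, where $\mu_n$ is a law on $[0,1]^n$ and $2^n\sigma(\mu_n)\to2/3$. Then $m(X)$ converges in law to the uniform distribution on $[0,1/2]$, and $r(X)\to0$ in probability.*

**PROOF.** By (3.6), both $D$ and $E\Delta$ are $o(2^{-n})$. For $u\ge1/2$ we have $\sum_vf_v(u)=P(m(X)<1-u)$. The Cauchy–Schwarz inequality gives

$$\int_{1/2}^1\{P(m(X)<1-u)-2(1-u)\}^2\,du\le2^nD\to0,$$

which proves the first assertion.

Fix $0<\delta<1/2$. Call a vertex $v$ *poor* if $P(\|X-v\|<\delta/2)<2^{-n}\delta/4$. For a poor vertex and $1-\delta/2\le u\le1-\delta/4$,

$$f_v(u)<2^{-n}\delta/4,\qquad2^{1-n}(1-u)\ge2^{-n}\delta/2.$$

Each poor vertex thus contributes at least $4^{-n}\delta^3/64$ to $D$, and there are only $o(2^n)$ of them.

Two points that round to the same vertex are within distance $1/2$. Hence $\sum_vP(v(X)=v)^2\le4\sigma(\mu_n)=O(2^{-n})$. By Cauchy–Schwarz, the probability that $v(X)$ is poor tends to 0. Finally, (3.5) gives

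$$E\Delta\ge\frac{3\delta^2}8\cdot\frac{2^{-n}\delta}4\,P\big(r(X)>\delta,\ v(X)\text{ is not poor}\big).$$

It follows that $P(r(X)>\delta)\to0$. □

**PROOF OF THEOREM 3.1.** Consider any sequence with $\sigma(\mu_n)\le\sigma(\lambda_n)+o(1/M)$. This includes the sequences in the theorem. The increase in stress in Lemma 3.2 is $O(n\eta2^{-n})=o(1/M)$, so we may assume that $\mu_n$ is supported in the cube. By (3.1) and (3.6), Lemma 3.3 applies.

Choose $\gamma=\gamma_n\to0$ so slowly that the set

$$G=\{x:r(x)\le\gamma^3,\ m(x)\ge\gamma\}$$

has probability tending to 1. For $x,y\in G$ we have $\Gamma(t(x),t(y))\ge\gamma^2$. If also $e(x)=e(y)$, then (3.4) gives $\Delta(x,y)\ge2(1-\gamma)\Gamma(t(x),t(y))$.

For each edge $e$, define a measure on $[0,1]$ by

$$\nu_e(\cdot)=P(X\in G,\ e(X)=e,\ t(X)\in\cdot).$$

For signed measures write $\langle\nu,\nu'\rangle=\iint\Gamma\,d\nu\,d\nu'$. This form is nonnegative, since

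$$\langle\nu,\nu\rangle=\int_0^1\Big(\int(1\{z<t\}-t)\,d\nu(t)\Big)^2dz. \tag{3.7}$$

If $\ell$ is Lebesgue measure on $[0,1]$, then $\langle\ell,\ell\rangle=1/12$, and by Lemma 3.3

$$2\sum_e\langle\nu_e,\ell\rangle=E[m(X)(1-m(X));X\in G]\to1/6.$$

Put $H=\sum_e\langle\nu_e-\ell/M,\nu_e-\ell/M\rangle\ge0$. We find

$$E\Delta\ge2(1-\gamma)\sum_e\langle\nu_e,\nu_e\rangle=2(1-\gamma)\Big(H+\frac{1+o(1)}{12M}\Big).$$

Together with (3.6) and (3.1), this proves (1.4). It also shows that $MH\to0$.

It remains to construct the coupling. Fix an integer $J\ge2$, and let $\varphi_j(t)=(1-|Jt-j|)_+$ for $1\le j<J$. These functions vanish at 0 and 1, have integral $1/J$, and sum to at most 1. Since $\varphi_j(t)=\int_0^1\varphi_j'(z)(1\{z<t\}-t)\,dz$, (3.7) gives $|\int\varphi_j\,d\nu|\le(2J\langle\nu,\nu\rangle)^{1/2}$. Therefore

$$\sum_{e,j}\Big|\int\varphi_j\,d\nu_e-\frac1{JM}\Big|\le J(2JMH)^{1/2}\to0. \tag{3.8}$$

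For each pair $(e,j)$, take the part of $\mu_n$ on $G\cap\{e(x)=e\}$ weighted by $\varphi_j(t(x))$, and the part of $\lambda_n$ on $e$ weighted by $\varphi_j$. Match these two parts as far as their masses allow. Matched points are within distance $2/J+\gamma^3$. By (3.8), the total matched mass is at least $1-1/J-o(1)$. Couple the remaining mass arbitrarily, and let $J\to\infty$ sufficiently slowly. □

No other norm does much better. The volume argument in the next proof is that of Danzer and Grünbaum (1962).

**PROPOSITION 3.4.** *For every norm on $\mathbb R^n$ and every law $\mu$,*

$$\sigma(\mu)\ge2e^{-2}(n+2)^{-2}2^{-n}.$$

**PROOF.** Put $\delta=2/(n+2)$, and sample $N$ points from $\mu$, where $(N-1)\sigma\le\delta^2$. The expected number of pairs whose distance is outside $[1-\delta,1+\delta]$ is at most $N/2$. For some sample, deleting a point from each such pair leaves at least $N/2$ points $x_i$.

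Let $K$ be their convex hull. For $0<s<(1-\delta)/2$, the sets $(1-s)x_i+sK$ are disjoint subsets of $K$. Comparing volumes in the affine hull of $K$ gives

$$N/2\le(2/(1-\delta))^n\le e^22^n.$$

Thus $\sigma>0$, and the choice $N=\lceil\delta^2/\sigma\rceil$ proves the bound. □

## 4. The case $p=1$.

In this section $\|\cdot\|=\|\cdot\|_1$ and $a=1/(n\log n)$.

**THEOREM 4.1.** *As $n\to\infty$, $S_1(n)\sim1/(n\log n)$. If $\sigma(\mu_n)\sim S_1(n)$, and $X\sim\mu_n$ is translated so that each coordinate has median 0, then*

$$\sum_{k=1}^n\sum_\pm\int_0^\infty\Big|P(\pm X_k>t)-\frac a{4t}1\{a\le t\le1\}\Big|\,dt\to0. \tag{4.1}$$

For scale, the integrals of the $2n$ comparison functions in (4.1) add up to $1/2+o(1)$.

**PROOF.** For the upper bound, take $X_k=\varepsilon_k/\pi(k)$, with independent fair signs $\varepsilon_k$ and an independent uniform permutation $\pi$. Put $h_n=\sum_{k\le n}1/k$ and $b_{kl}=1/\max(k,l)$. By symmetry, $\|X-Y\|$ has the law of $2h_n-T$, where

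$$T=\sum_k(1+\varepsilon_k)b_{k,\pi(k)}.$$

We have $\sum b_{kl}\le2n$ and $\sum b_{kl}^2\le2h_n$. In particular $ET\le2$.

The variance of $\sum_kb_{k,\pi(k)}$ is $(n-1)^{-1}$ times the sum of squares of the doubly centered matrix [Hoeffding (1951)]. It is therefore at most $2h_n/(n-1)$. Conditioning on $\pi$ gives $\operatorname{Var}T\le2h_n/n+2h_n/(n-1)$. After rescaling to mean distance 1,

$$S_1(n)\le\frac{h_n}{(n-1)(h_n-1)^2}\sim a. \tag{4.2}$$

For the lower bound, consider any sequence of laws with $\sigma=\sigma(\mu_n)\to0$ and coordinate medians 0. Let $p_j(t)$, $1\le j\le2n$, be the functions $P(\pm X_k>t)$ on $t>0$. Thus $p_j\le1/2$. Set

$$m_j=\int_0^\infty p_j(t)\,dt,\qquad G_j(t)=\int_0^t(1-p_j(s))^2\,ds.$$

Double centering is an orthogonal projection in $L^2(\mu_n\otimes\mu_n)$. Since $|x_k-y_k|=\int(1\{x_k>t\}-1\{y_k>t\})^2\,dt$, it maps $1-\|x-y\|$ to

$$2\sum_k\int\big(1\{x_k>t\}-P(X_k>t)\big)\big(1\{y_k>t\}-P(X_k>t)\big)\,dt.$$

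Taking squared norms, we get

$$\begin{aligned}\sigma&\ge4\sum_{k,l}\iint\operatorname{Cov}\big(1\{X_k>s\},1\{X_l>t\}\big)^2\,ds\,dt\\&\ge8\sum_j\int_0^\infty G_j(t)p_j(t)^2\,dt.\end{aligned} \tag{4.3}$$

In the last step we kept only $k=l$ and $s,t$ of the same sign. [The terms with $k=l$ are the distance variances of the coordinates, in the form given by Edelmann, Richards and Vogel (2020).]

We need two estimates on the interval $[a,1]$. First, $\sum m_j=E\|X\|$. The triangle inequality and the minimizing property of medians give

$$\tfrac12(1-\sqrt\sigma)\le\tfrac12E\|X-Y\|\le\sum_jm_j\le E\|X-Y\|\le1+\sqrt\sigma.$$

The interval $[0,a]$ contributes at most $na$ to $\sum m_j$. Given $X$, the event $|X_k-Y_k|\ge|X_k|$ has probability at least $1/2$. Hence $[1,\infty)$ contributes

$$E\sum_k(|X_k|-1)_+\le2E\sum_k(|X_k-Y_k|-1)_+\le2E(\|X-Y\|-1)_+\le2\sqrt\sigma.$$

Therefore

$$\sum_j\int_{(0,a)\cup(1,\infty)}p_j\to0,\qquad\sum_j\int_a^1p_j\ge\frac12-o(1). \tag{4.4}$$

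Second, $t/4\le G_j(t)\le t$ and $t-G_j(t)\le\min(t,2m_j)\le3m_jt/(t+m_j)$. It follows that

$$0\le\frac1{G_j(t)}-\frac1t\le\frac{12m_j}{t(t+m_j)}.$$

For large $n$ we have $\sum m_j\le2$, and Jensen's inequality gives

$$\sum_j\int_a^1\Big(\frac1{G_j}-\frac1t\Big)dt\le12\sum_j\log\Big(1+\frac{m_j}a\Big)\le24n\log(1+\log n)=o(1/a). \tag{4.5}$$

In particular, $L=\sum_j\int_a^1dt/G_j=(2+o(1))/a$.

Now expand a square and use (4.3) and (4.4):

$$0\le I=\sum_j\int_a^1G_j\Big(p_j-\frac a{4G_j}\Big)^2dt\le\frac\sigma8-\frac a4+\frac a8+o(a).$$

Thus $\sigma\ge(1-o(1))a$, which with (4.2) proves (1.5).

If $\sigma\sim a$, then $I=o(a)$. By Cauchy–Schwarz,

$$\sum_j\int_a^1\Big|p_j-\frac a{4G_j}\Big|\,dt\le(IL)^{1/2}\to0.$$

By (4.5) we may replace $G_j(t)$ here by $t$, and (4.4) disposes of the remaining range of $t$. This proves (4.1). □

## 5. Proof of the cube inequality.

We return to the notation of Section 3. Fix $x,y\in[0,1]^n$, and put

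$$q_u=\sum_v\psi_{u,v}(x)\psi_{u,v}(y),\qquad\rho=\max(r(x),r(y)),\qquad c=\min(m(x),m(y)).$$

If $V_u(x)$ and $V_u(y)$ share a vertex, then $x$ and $y$ lie in the same half-open corner cube of side $1-u$. Hence

$$q_u=0\qquad\text{for }u\ge1-\|x-y\|. \tag{5.1}$$

If either set has at least four elements, its weights are at most $1/2$. The weights of the other set sum to at most 2, so $q_u\le1$. Otherwise all nonzero weights are 1, and $q_u=|V_u(x)\cap V_u(y)|$. By (3.2), therefore, $q_u>1$ is possible only if $e(x)=e(y)$ and $\rho\le u<c$.

*Suppose first that $e(x)\ne e(y)$ or $c\le\rho$.* Then $q_u\le1$ for all $u$, and by (5.1),

$$\Delta(x,y)=\int_0^{1-\|x-y\|}2u(1-q_u)\,du\ge0. \tag{5.2}$$

If $e(x)=e(y)$ in this case, then $\Gamma(t(x),t(y))\le c\le\rho$, so (3.4) holds as well.

*Suppose next that $e(x)=e(y)$ and $\rho<c$.* Put

$$a=\min(t(x),t(y)),\qquad b=1-\max(t(x),t(y)).$$

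Then $a+b\le1$, $\min(a,b)=c$ and $\Gamma(t(x),t(y))=ab$. For $u<\rho$ we have $q_u\le1$. For $u\ge\rho$, both vertex sets consist of endpoints of the common edge, and $q_u\le1\{u<a\}+1\{u<b\}$. Integration gives

$$Q(x,y)\le a^2+b^2-\rho^2.$$

Along the edge, $x$ and $y$ differ by $1-a-b$. In every other coordinate they differ by at most $\rho$. Thus $1-\|x-y\|\ge\min(a+b,1-\rho)$, and

$$\Delta(x,y)\ge\min\{2ab+\rho^2,\ (1-\rho)^2+\rho^2-a^2-b^2\}.$$

The first entry is nonnegative and at least $2ab-2\rho$. The second is at least $1-2\rho-a^2-b^2\ge2ab-2\rho$. It is also nonnegative, because $\rho<c\le1/2$ and $\max(a,b)\le1-c$ imply

$$a^2+b^2\le c^2+(1-c)^2\le\rho^2+(1-\rho)^2.$$

This proves $\Delta\ge0$ and (3.4) in all cases.

Finally, let $0<\delta<r(x)$ and $\|y-v(x)\|<\delta/2$. Then $c\le m(y)<\delta/2<\rho$, so (5.2) applies. Both points lie in the corner cube of side $1/2$ at $v(x)$, so $1-\|x-y\|\ge1/2>\delta$. For $\delta/2\le u<\delta$, the set $V_u(y)$ has one element and $V_u(x)$ has at least four. Hence $q_u\le1/2$ on that interval, and

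$$\Delta(x,y)\ge\int_{\delta/2}^\delta u\,du=\frac{3\delta^2}8.$$

This is (3.5). □
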